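# Exact Minimax Rates over the Wavelet Thresholding Maxiset for Functional β-Mixing Data: Density and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density and regression estimation from a stationary functional process is studied for bounded functions in a ball of $\mathcal B^{\theta/2}_\infty\cap\mathcal W^{2(1-\theta)}$, the maxiset of wavelet thresholding. For localized bases, including Haar systems on function spaces, we determine the minimax mean integrated square error under every prescribed bound on the β-mixing coefficients. The upper and lower bounds agree up to constants that depend neither on the sample size nor on the mixing bound. In density estimation, the independent-data rate $(\ln n/n)^\theta$ is attainable if and only if the mixing bound vanishes beyond some lag. Under geometric mixing the exact rate is $((\ln n)^2/n)^\theta$. In regression with i.i.d. Gaussian errors independent of the design, and a design density bounded above and below, the rate $(\ln n/n)^\theta$ is attainable if and only if the mixing bound decays at least geometrically. In both problems, mixing of order $q^{-a}$ gives the rate $n^{-a\theta/(a+\theta)}$. The lower bounds also give counterexamples to the rates stated for ergodic data by Didi, Al Harby and Bouzebda.

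**Keywords:** density estimation; regression estimation; functional data; absolute regularity; ergodicity; weak Besov spaces; minimax lower bounds

**MSC:** 62G07; 62G08; 62G20; 62C20; 60G10

## 1. Introduction

Functional data are often recorded one after another, so estimators built from them have to tolerate serial dependence; see [1,2]. Wavelet methods for such data rest on the bases of Goh [3]. For independent observations, Chesneau, Kachour and Maillot [4] studied hard thresholding on $\mathcal B^{\theta/2}_\infty\cap\mathcal W^{2(1-\theta)}$, $0<\theta<1$, which is the maxiset of the method [5]. They obtained the rate $(\ln n/n)^\theta$ for the density and $((\ln n)^2/n)^\theta$ for the regression function. Didi, Al Harby and Bouzebda [6] state the rate $(\ln n/n)^\theta$ in both problems for stationary ergodic data whose averaged conditional densities converge.

Several results suggest that weak dependence costs nothing. Viennet [7] showed that summable β-mixing coefficients preserve the order of the integrated variance of projection estimators. Tribouley and Viennet [8] and Lerasle [9] recovered independent-data rates adaptively on classical Besov balls. Gannaz and Wintenberger [10] treated term-by-term thresholding under additional covariance bounds. Deb and Mukherjee [11] showed that independent-data rates can survive even long-range dependence on sufficiently complex classes. At the other extreme, Adams and Nobel [12] proved that no density estimator is consistent for all ergodic processes.

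For a stationary sequence $\mathbf X=(\mathbf X_i)_{i\in\mathbb Z}$ and $q\ge1$, let $\beta_{\mathbf X}(q)\in[0,1]$ be the total variation distance between the joint law of $(\mathbf X_i)_{i\le0}$ and $(\mathbf X_i)_{i\ge q}$ and the product of their laws. A *profile* is a nonincreasing sequence $b=(b_q)_{q\ge0}$ in $[0,1]$ with $b_0=1$. We write $\beta_{\mathbf X}\le b$ if $\beta_{\mathbf X}(q)\le b_q$ for all $q\ge1$.

The aim of this paper is to find exactly how much dependence the maxiset tolerates. Put

$$\Phi_b(t)=\sup_{q\ge1}b_{q-1}e^{-t/q},\qquad \rho_n(b)=\inf_{t>0}\Big\{\Big(\frac tn\Big)^\theta+\Phi_b(t)\Big\},\tag{1}$$

$$\rho'_n(b)=\Big(\frac{\ln n}n\Big)^\theta+\inf_{q\ge1}\Big\{\Big(\frac qn\Big)^\theta+b_q\Big\},\tag{2}$$

where $q$ runs over integers. For localized bases and bounded targets, we prove that $\rho_n(b)$ is the minimax rate for the density under $\beta_{\mathbf X}\le b$. We also prove that $\rho'_n(b)$ is the minimax rate in the Gaussian regression model of Section 4. Under geometric mixing, the second logarithm is therefore unavoidable for the density and unnecessary for the regression, the reverse of the bounds in [4]. We know of no earlier matching bounds on this class under mixing.

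Formula (1) has a simple meaning. On a region of measure about $b_{q-1}$, observations may arrive in bursts of length $q$. A cell that expects $t$ observations then sees only $t/q$ bursts, and these imitate a wavelet with probability of order $e^{-ct/q}$.

Our main tool is a deviation inequality (Lemma 2) which shows that no β-mixing process is worse than this. It uses Berbee's coupling [13] at two nested scales, and the inner scale is chosen separately for each test function. Processes that linger in a small set are a known source of lower bounds [14,15]. We combine this idea with the sparse priors of Donoho and Johnstone [16], and with Fatou's lemma as it is used for individual lower rates in [17]. Binning a random design before wavelet smoothing goes back at least to [18].

Section 2 describes the bases. Sections 3 and 4 give the results for the density and the regression function. Section 5 contains applications and Section 6 some concluding remarks. All proofs are in Section 7.

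## 2. Multiresolution Analysis

Let $\nu$ be a nonatomic Borel probability measure on a complete separable metric space $\mathbf S$, for example the Wiener measure on $C[0,1]$. Let $\mathbf H=L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix an orthonormal basis

$$\{1\}\cup\{\psi_{k,\ell}:k\ge0,\ \ell\in\mathcal J_k\},\qquad|\mathcal J_k|=2^k.$$

The set $\mathcal E_J=\{1\}\cup\{\psi_{k,\ell}:k<J\}$ has $2^J$ elements. The projection $P_J$ onto its span has kernel $K_J(x,y)=\sum_{\psi\in\mathcal E_J}\psi(x)\psi(y)$.

Fix also nested Borel partitions $\Pi_k$ of $\mathbf S$ into $2^k$ cells of equal measure, and let $E_k$ denote averaging over the cells of $\Pi_k$. We use the following assumptions, with a constant $K\ge1$.

**(W.1)** For all $k$, $J$ and $x$, one has $\sum_\ell\psi_{k,\ell}(x)^2\le K2^k$ and $\int|K_J(x,y)|\,\nu(dy)\le K$.

**(W.2)** For each $I\in\Pi_k$, some wavelet $\psi_I$ of a level $l$ with $2^l\le K2^k$ vanishes outside $I$.

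**(W.3)** If $l<k$ and $g$ is a combination of wavelets of level $l$, then $\|g-E_kg\|^2\le K2^{l-k}\|g\|^2$.

**Remark 1.** *The space $(\mathbf S,\nu)$ is isomorphic modulo null sets to $[0,1)$. Transporting the dyadic intervals and the Haar system gives (W.1)–(W.3) with $K=1$. Periodized Lipschitz Daubechies wavelets [19] satisfy them with a larger $K$.*

*The Haar system belongs to the framework of [6]. In the notation used there, take the Haar functions as the $e_j$. Take one point $\zeta_{k,\ell}$ in each cell of $\Pi_k$, and a point $\eta_{k,\ell}$ where $\psi_{k,\ell}>0$. Then $A_k^*A_k$ and $B_k^*B_k$ equal $2^k$ times the identity. Conditions (A.1), (E.1) and (E.2) of [6] hold, and the resulting wavelets are the Haar functions themselves.*

### Besov Space

**Definition 1.** *Let $\theta\in(0,1)$ and $R>0$. The ball $\Theta$ of $\mathcal B^{\theta/2}_\infty\cap\mathcal W^{2(1-\theta)}$ consists of the $g\in\mathbf H$ such that*

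$$\sup_{J\ge0}2^{J\theta}\|g-P_Jg\|^2\le R,\qquad\sup_{\lambda>0}\lambda^{2(1-\theta)}\,\#\{(k,\ell):|\langle g,\psi_{k,\ell}\rangle|\ge\lambda\}\le R.\tag{3}$$

For $\tau>0$, the hard thresholding operator is

$$\mathcal T_{J,\tau}\,g=\sum_{\psi\in\mathcal E_J}\langle g,\psi\rangle\,\mathbb 1_{\{|\langle g,\psi\rangle|\ge\tau\}}\,\psi .$$

Throughout, $n\ge3$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta$, $R$, $K$ and the bounds $C_f,c_f,C_{\mathbf m}$ introduced below. They do not depend on $n$ or $b$.

## 3. Problem Definition of the Density Estimation

Fix $C_f>1$. Let $\mathcal D(b)$ be the set of laws of strictly stationary sequences in $\mathbf S$ with $\beta_{\mathbf X}\le b$ whose marginal density $f$ with respect to $\nu$ satisfies $f\in\Theta$ and $f\le C_f$. We observe $\mathbf X_1,\dots,\mathbf X_n$.

With $\mathcal F_i=\sigma(\mathbf X_0,\dots,\mathbf X_i)$, the dependence assumptions of [6] are ergodicity and the following two conditions.

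**(C.0)** Given $\mathcal F_{i-1}$, the variable $\mathbf X_i$ has a density $f^{\mathcal F_{i-1}}$ with respect to $\nu$.

**(C.1)** For each $x\in\mathbf S$, $n^{-1}\sum_{i=1}^nf^{\mathcal F_{i-1}}(x)\to f(x)$ almost surely and in $L^2$.

We call $\mathbf X$ *regular* if it satisfies (C.0) and (C.1) and has the form $\mathbf X_i=F(\omega_i,\omega_{i-1},\dots)$ with i.i.d. $\omega_i$. A regular process is mixing in the sense of ergodic theory, and in particular ergodic.

### 3.1. Density Function Estimator

Given an integer $t\in[1,n]$, define $J$ by $2^J\le n/t<2^{J+1}$. Let $H=97KC_f$, and write $[y]_H=\max(-H,\min(y,H))$. The estimator is built in three steps.

1. Form the linear estimator $f_n(x)=n^{-1}\sum_{i=1}^nK_J(x,\mathbf X_i)$.
2. Truncate it pointwise to $[f_n]_H$.
3. Threshold the truncated function:

$$\widehat f_{n,t}=\mathcal T_{J,\tau}\,[f_n]_H,\qquad\tau=4H\sqrt{t/n}.\tag{4}$$

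The truncation limits the effect of long bursts, and the threshold removes the effect of short ones.

### 3.2. Minimax Rate

**Theorem 1.** *Assume (W.1) and (W.2), and let $b$ be any profile.*

*(i) For every integer $t\in[1,n]$,*

$$\sup_{\mathcal D(b)}\mathbb E\|\widehat f_{n,t}-f\|^2\le C\{(t/n)^\theta+\Phi_b(t)\}.$$

*(ii) With the infimum taken over all estimators,*

$$c\,\rho_n(b)\le\inf_{\widetilde f_n}\sup_{\mathcal D(b)}\mathbb E\|\widetilde f_n-f\|^2\le C\rho_n(b).$$

*The lower bound still holds if the supremum is restricted to regular processes.*

*(iii) Suppose that $b_q\to0$. For every sequence of estimators $(\widetilde f_n)$ and every infinite set $\mathcal N\subset\mathbb N$, there is a single regular process in $\mathcal D(b)$ such that*

$$\limsup_{n\in\mathcal N}\ \rho_n(b)^{-1}\,\mathbb E\|\widetilde f_n-f\|^2\ge c.$$

By (iii), the rate cannot be improved by letting the constant depend on the process.

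## 4. Problem Definition of the Regression Estimation

We now observe $(\mathbf X_i,Y_i)$, $1\le i\le n$, where

$$Y_i=\mathbf m(\mathbf X_i)+\epsilon_i .$$

Fix $C_{\mathbf m}>0$ and $0<c_f\le1<C_f$. Let $\mathcal R(b)$ be the set of laws that satisfy the following conditions.

**(R.1)** $\mathbf m\in\Theta$ and $|\mathbf m|\le C_{\mathbf m}$.

**(R.2)** $\mathbf X$ is strictly stationary, $\beta_{\mathbf X}\le b$, and its marginal density satisfies $c_f\le f\le C_f$.

**(R.3)** The $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of $\mathbf X$.

### Regression Function Estimator

Let $c_0=c_f/16$, define $J$ by $2^J\le n<2^{J+1}$, and let $N_I$ be the number of design points in $I$. Starting from $\mathbf S$, split a cell of $\Pi_k$, $k<J$, into its two children whenever both children $I'$ satisfy $N_{I'}\ge c_0n\nu(I')$.

This produces a partition $\widehat\Pi$ whose cells all satisfy $N_I\ge c_0n\nu(I)$. Let $\overline Y$ be the function equal, on each $I\in\widehat\Pi$, to the mean of the $Y_i$ with $\mathbf X_i\in I$. Set

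$$\widehat{\mathbf m}_n=\mathcal T_{J,\tau}\overline Y,\qquad\tau=8\sqrt{\frac{\ln n}{c_0n}}.\tag{5}$$

This estimator uses $c_f$, but not $\theta$, $R$, $b$ or $f$.

**Theorem 2.** *Assume (W.1)–(W.3), and let $b$ be any profile.*

*(i) One has*

$$c\,\rho'_n(b)\le\inf_{\widetilde{\mathbf m}_n}\sup_{\mathcal R(b)}\mathbb E\|\widetilde{\mathbf m}_n-\mathbf m\|^2\le\sup_{\mathcal R(b)}\mathbb E\|\widehat{\mathbf m}_n-\mathbf m\|^2\le C\rho'_n(b).$$

*(ii) Suppose that $b_q\to0$. For every sequence of estimators $(\widetilde{\mathbf m}_n)$ and every infinite set $\mathcal N\subset\mathbb N$, there is a single law in $\mathcal R(b)$ such that*

$$\limsup_{n\in\mathcal N}\ \rho'_n(b)^{-1}\,\mathbb E\|\widetilde{\mathbf m}_n-\mathbf m\|^2\ge c.$$

*Both lower bounds hold with a regular design whose density is $f\equiv1$.*

## 5. Applications

In this section we assume (W.1) and (W.2). For statements about $\mathcal R(b)$ we also assume (W.3).

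### 5.1. The Usual Mixing Rates

**Corollary 1.** *The minimax risks have the following orders. The first row is uniform in $1\le q_0\le n$. In the other rows, the constants may depend on $a>0$ and $\gamma>0$.*

| $b_q$ | Density | Regression |
|---|---|---|
| $\mathbb 1_{\{q<q_0\}}$ | $\big(q_0\ln(en/q_0)/n\big)^\theta$ | $\big((q_0+\ln n)/n\big)^\theta$ |
| $e^{-aq}$ | $\big((\ln n)^2/n\big)^\theta$ | $(\ln n/n)^\theta$ |
| $e^{-aq^\gamma}$ | $\big((\ln n)^{1+1/\gamma}/n\big)^\theta$ | $\big((\ln n)^{\max(1,1/\gamma)}/n\big)^\theta$ |
| $(1+q)^{-a}$ | $n^{-a\theta/(a+\theta)}$ | $n^{-a\theta/(a+\theta)}$ |

### 5.2. The Independent-Data Rate and Ergodic Data

Call a positive sequence $(a_n)$ *attainable* on a class if some sequence of estimators has risk $O(a_n)$ under each law of the class. The implied constant may depend on the law.

**Corollary 2.** *Suppose that $b_q\to0$.*

*(i) The rate $(\ln n/n)^\theta$ is attainable on $\mathcal D(b)$ if and only if $b_q=0$ for some $q$.*

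*(ii) It is attainable on $\mathcal R(b)$ if and only if $b_q=O(e^{-aq})$ for some $a>0$.*

*(iii) For every positive sequence $a_n\to0$, there is a profile tending to zero for which $(a_n)$ is attainable on neither class.*

*These statements remain true if $\mathbf X$ is required to be regular and, in the regression model, $f\equiv1$.*

**Remark 2.** *By Remark 1, Theorems 1 and 2 of [6] do not hold as stated, for any fixed threshold constant $\kappa$. No other estimator satisfies their conclusions either. Two steps in their proofs need more than the stated assumptions. After Equation (46) of [6], a term known only to be $o(1)$ is discarded. In the proof of Lemma 5 of [6], the requirement $w(\kappa,n)=2$ makes $\kappa$ grow like $\sqrt n$.*

### 5.3. The Curve Discrimination

The faster regression rate relies on the independence of the errors. If only the joint process of curves and labels is assumed to be mixing, the density rate returns.

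**Corollary 3.** *Consider the stationary sequences $(\mathbf X_i,T_i)$ in $\mathbf S\times\{0,1\}$ with $\beta_{(\mathbf X,T)}\le b$, $\mathbf X_i\sim\nu$ and $p=\mathbb P(T_i=1\mid\mathbf X_i=\cdot)\in\Theta$. Over this class, the minimax value of $\mathbb E\|\widetilde p_n-p\|^2$ lies between $c\rho_n(b)$ and $C\rho_n(b)$.*

## 6. Concluding Remarks

On the thresholding maxiset, the cost of a β-mixing bound is given by (1) for the density and by (2) for Gaussian regression, with no logarithmic gap. The lower bounds also apply under the same bound on the strong mixing coefficients, since these are at most $\beta_{\mathbf X}(q)$. The upper bounds use absolute regularity and localized bases, so they do not cover every basis of [3]. The density estimator is tuned using $\theta$ and $b$. We leave open whether one can adapt to both, as the regression estimator does.

## 7. Proofs

### 7.1. Proof of Theorem 1

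Let $Z$ be a sum of independent centred variables, each bounded in absolute value by $u$, with total variance at most $V$. The inequalities of Bernstein and Bennett [20] give, for $x>0$,

$$\mathbb P(|Z|\ge x)\le2\exp\Big(-\frac{x^2}{2V+2ux/3}\Big),\qquad\mathbb P(|Z|\ge x)\le2\Big(\frac{eV}{ux}\Big)^{x/u}.\tag{6}$$

**Lemma 1** (Berbee [13]; see also [7]). *Let $W$ be a stationary sequence in a Polish space with $\beta_W\le b$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. On an extension of the probability space there are $W_1^*,\dots,W_n^*$ with the following properties:*

- *each block of $W^*$ has the law of the corresponding block of $W$;*
- *the blocks of $W^*$ of a given parity are mutually independent;*
- *$\mathbb P(W_i\ne W_i^*)\le b_q$ for all $i$.*

We call $W^*$ a *$q$-coupling* of $W$.

**Lemma 2.** *Let $W$ be as in Lemma 1, let $t\in[1,n]$ be an integer, and let $W^*$ be a $t$-coupling. Let $(g_z)$ be a jointly measurable family of functions indexed by a probability space $(\mathcal Z,\pi)$. Suppose that, for all $z$ and $x$,*

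$$g_z(x)^2\le n/t,\qquad\mathbb Eg_z(W_1)^2\le1,\qquad\int g_{z'}(x)^2\,\pi(dz')\le1 .$$

*Put $\xi_z=(nt)^{-1/2}\sum_{i=1}^n\{g_z(W_i^*)-\mathbb Eg_z(W_1)\}$. Then, with an absolute constant $C$,*

$$\int\mathbb E\big[\xi_z^2\,\mathbb 1_{\{|\xi_z|>96\}}\big]\,\pi(dz)\le C\,\Phi_b(t).$$

**Lemma 3.** *Let $g\in\Theta$ and $\bar g,\Delta\in\mathbf H$. Suppose that $\langle\bar g-g,\psi\rangle=\eta_\psi+\langle\Delta,\psi\rangle$ for all $\psi\in\mathcal E_J$. Then*

$$\|\mathcal T_{J,\tau}\bar g-g\|^2\le C\Big(\tau^2+\tau^{2\theta}+2^{-J\theta}+\|\Delta\|^2+\sum_{\psi\in\mathcal E_J}\eta_\psi^2\,\mathbb 1_{\{|\eta_\psi|>\tau/4\}}\Big).$$

All the lower bounds use one construction, which we now describe.

**Parameters.** Let $t\in(0,n]$ be real, let $q\ge1$ and $j\ge0$ be integers, and put $r=(t/n)^\theta$. We call $(t,q,j)$ *admissible for $n$* if

$$r2^j\le2\min(b_{q-1},r^{1/4}).\tag{7}$$

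Let $D$ be the power of two in $[32n/t,64n/t)$, and put

$$\Lambda=\lfloor rD/32\rfloor,\qquad\varepsilon=2^{-j-1},\qquad M=\Lambda/\varepsilon,\qquad w=M/D.$$

Since $rD/32\ge(n/t)^{1-\theta}\ge1$, we have

$$\Lambda\ge\max(1,rD/64),\qquad32\Lambda\le64D^{1-\theta},\qquad w\le\tfrac18\min(b_{q-1},r^{1/4}).\tag{8}$$

Take either one sample size $n_1$ or an infinite increasing sequence $(n_s)_{s\ge1}$, each with an admissible triple. The associated quantities carry the index $s$, called the *type*. In the infinite case we require

$$D_{s+1}>D_s,\qquad w_{s+1}\le w_s/2 .\tag{9}$$

Whenever $r_s\to0$, this holds along a subsequence, by (8) and $D_s\ge32r_s^{-1/\theta}$.

In both cases $\sum_sw_s\le1/4$. We can therefore choose successively families $\mathcal C_s$ of $M_s$ cells of $\Pi_{\log_2D_s}$ so that all the chosen cells are disjoint. Let $A_0$ be the complement of their union.

For $I\in\mathcal C_s$, set $h_I=\psi_I/(K\sqrt{D_s})$. By (W.1) and (W.2), $|h_I|\le\mathbb 1_I$, and $\int h_I\,d\nu=0$. Let $\delta\in(0,1)$ be a small constant. For a family $v=(v_I)$ of zeros and ones, put

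$$g_v=\delta\sum_s\sum_{I\in\mathcal C_s}v_Ih_I,\qquad\mathcal V=\Big\{v:\sum_{I\in\mathcal C_s}v_I\le32\Lambda_s\text{ for all }s\Big\}.$$

**The process.** Define $\chi_s$ and $p_s$ by

$$\chi_s=\frac{w_s}{1-\sum_{s'<s}w_{s'}}=1-(1-p_s)^{q_s}.$$

Then $\chi_s\le2w_s\le1/4$, and $p_s\le-\ln(1-\chi_s)/q_s\le4w_s/q_s$.

Independently for each $i\in\mathbb Z$ and each $s$, a *burst* of type $s$ starts at time $i$ with probability $p_s$. It covers the times $i,\dots,i+q_s-1$. Each burst independently receives a uniformly chosen cell $I\in\mathcal C_s$ and a sign $\sigma$. The sign is $+1$ if $v_I=1$, and it is a fair random sign if $v_I=0$.

Given the bursts, the $\mathbf X_i$ are drawn independently as follows.

- If no burst covers $i$, then $\mathbf X_i$ has density $\mathbb 1_{A_0}/\nu(A_0)$.
- Otherwise, take the smallest type that covers $i$, and the latest burst of that type that covers $i$. If its cell and sign are $I$ and $\sigma$, then $\mathbf X_i$ has density $(\mathbb 1_I+\delta\sigma h_I)/\nu(I)$.

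Call this process $\mathbf X^v$. For $I\in\mathcal C_s$, let $B_I$ be the number of bursts with cell $I$ that cover some time in $[1,n_s]$. Then

$$\mathbb EB_I\le\frac{(n_s+q_s)p_s}{M_s}\le\frac{4(n_s/q_s+1)}{D_s}\le\frac{t_s/q_s+1}8 .\tag{10}$$

**Lemma 4.** *For every $v$, the process $\mathbf X^v$ is regular, has marginal density $1+g_v$, and satisfies $\beta_{\mathbf X^v}\le b$. If $\delta$ is small enough in terms of $\theta$, $R$ and $K$, then $g_v$ and $1+g_v$ belong to $\Theta$ for all $v\in\mathcal V$.*

We fix such a $\delta$ with $\delta\le\min(\sqrt\theta,C_f-1)$. In the regression model we also require $\delta\le C_{\mathbf m}$.

**Lemma 5.** *Consider an experiment whose law depends measurably on $v$, and suppose that the following condition holds.*

**(T)** *Let $I\in\mathcal C_s$, fix all coordinates of $v$ other than $v_I$, and let $v_I$ be Bernoulli$(\varepsilon_s)$. Then every guess of $v_I$ based on $n_s$ observations is wrong with probability at least $\varepsilon_s/4$.*

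*Let $\widetilde g_{n_s}$ be any estimators of $g_v$. If there is one type, some $v\in\mathcal V$ satisfies $\mathbb E_v\|\widetilde g_{n_1}-g_v\|^2\ge cr_1$. If there are infinitely many, some $v\in\mathcal V$ satisfies $\limsup_sr_s^{-1}\mathbb E_v\|\widetilde g_{n_s}-g_v\|^2\ge c$.*

#### 7.1.1. The Upper Bounds

Let $\mathbf X^*$ be a $t$-coupling, and let $f_n^*$ be the linear estimator built from it. By (1),

$$b_t\le\Phi_b(t)e^{t/(t+1)}\le e\,\Phi_b(t).$$

Put $A=KC_f$, so that $H=97A$. Assumption (W.1) gives

$$|K_J|\le K2^J,\qquad\int K_J(x,y)^2\,\nu(dy)=K_J(x,x)\le K2^J,\qquad|P_Jf|\le A.$$

Apply Lemma 2 with $\pi=\nu$ and $g_z=K_J(z,\cdot)/(A\sqrt{n/t})$. Here $\xi_z=(f_n^*(z)-P_Jf(z))/A$. Since $|P_Jf|\le A$,

$$\big|f_n^*(z)-[f_n^*(z)]_H\big|\le A|\xi_z|\,\mathbb 1_{\{|\xi_z|>96\}}.$$

Hence $\mathbb E\|f_n^*-[f_n^*]_H\|^2\le C\Phi_b(t)$. The second part of (W.1) gives

$$\mathbb E\big\|[f_n]_H-[f_n^*]_H\big\|^2\le2H\,\mathbb E\int|f_n-f_n^*|\,d\nu\le4HKb_t .$$

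Therefore $\Delta=[f_n]_H-f_n^*$ satisfies $\mathbb E\|\Delta\|^2\le C\Phi_b(t)$.

Apply Lemma 2 again, with $\pi$ uniform on $\mathcal E_J$ and $g_\psi=\psi/A$. Now $\eta_\psi:=\langle f_n^*-f,\psi\rangle=A\sqrt{t/n}\,\xi_\psi$. Since $\tau/4\ge96A\sqrt{t/n}$,

$$\sum_{\psi\in\mathcal E_J}\mathbb E\big[\eta_\psi^2\,\mathbb 1_{\{|\eta_\psi|>\tau/4\}}\big]\le C\,2^J\,\frac tn\,\Phi_b(t)\le C\Phi_b(t).$$

Lemma 3, with $g=f$ and $\bar g=[f_n]_H$, proves (i).

The function $\Phi_b$ is nonincreasing and 1-Lipschitz on $[0,\infty)$, and $e^{-t}\le\Phi_b(t)\le1$. So there is a unique $t_*\in(0,n]$ with

$$\Phi_b(t_*)=(t_*/n)^\theta=:r,\qquad\text{and}\qquad r\le\rho_n(b)\le2r .\tag{11}$$

The bound $\Phi_b(t)\ge e^{-t}$ also gives $\rho_n(b)\ge\min(n^{-\theta},e^{-1})$. Taking $t=\lceil t_*\rceil$ in (i) proves the upper bound in (ii). □

#### 7.1.2. The Lower Bounds

With $t_*$ and $r$ as in (11), choose $q$ such that $b_{q-1}e^{-t_*/q}\ge r/2$, and let $j=\lfloor t_*/q\rfloor$. Then

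$$r2^j\le re^{t_*/q}\le2b_{q-1},\qquad r2^j\le r(2/r)^{\ln2}\le2r^{1/4}.$$

Thus $(t_*,q,j)$ is admissible for $n$.

For (ii), use this single type. For (iii), $b_q\to0$ implies $\Phi_b(t)\to0$ as $t\to\infty$, and so $r\to0$ as $n\to\infty$. We can then choose $n_s\in\mathcal N$ satisfying (9).

We check (T) for the sample from $\mathbf X^v$, dropping the index $s$. By (10) and Markov's inequality,

$$\mathbb P(B_I>j)\le\frac{j+2}{8(j+1)}\le\frac14 .$$

Condition on the starting times, types and cells of all bursts. Their law does not depend on $v$. Suppose that $B_I\le j$. If $v_I=0$, the signs of these $B_I$ bursts are all $+1$ with probability at least $2^{-j}=2\varepsilon$. In that event the sample has the same conditional law as under $v_I=1$.

The conditional error probability of any guess is therefore at least $\min\{\varepsilon,2\varepsilon(1-\varepsilon)\}=\varepsilon$. This proves (T). Lemmas 4 and 5, applied to $\widetilde g_n=\widetilde f_n-1$, together with (11), complete the proof of Theorem 1. □

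#### 7.1.3. Proof of Lemmas

**Proof of Lemma 2.** Write $\varphi=\Phi_b(t)\ge e^{-t}$, and call the blocks of $W^*$ *large*. For each integer $a\ge0$ with $2^a\le t$, put $q_a=\lfloor t/2^a\rfloor$. By (1),

$$b_{q_a}\le\varphi\,e^{t/(q_a+1)}\le\varphi\,e^{2^a}.$$

Each large block has the law of a stretch of $W$, so Lemma 1 provides a $q_a$-coupling of it. Draw each of these couplings from its conditional law given its own large block, using independent randomness for different blocks. Let $W^{(a)}$ be the resulting sequence. It has two properties.

- The pairs formed by a large block of $W^*$ and the same block of $W^{(a)}$ are mutually independent within each parity.
- The small blocks of $W^{(a)}$ split into four families of mutually independent blocks, according to the parities of the large and the small block.

Define

$$V_z(a)=\frac1n\sum_{i=1}^n\mathbb E\big\{g_z(W_i^*)-g_z(W_i^{(a)})\big\}^2,\qquad\varphi_z=\varphi+\sum_aV_z(a)\,e^{-2^{a+1}}.$$

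The third hypothesis on $(g_z)$ gives $\int V_z(a)\,\pi(dz)\le4b_{q_a}$. Hence

$$\int\varphi_z\,\pi(dz)\le\varphi\Big(1+4\sum_{a\ge0}e^{-2^a}\Big)\le4\varphi .$$

It is therefore enough to prove, for each $z$, that

$$\mathbb E\big[\xi_z^2\,\mathbb 1_{\{|\xi_z|>96\}}\big]\le C\varphi_z .\tag{12}$$

The large blocks of each parity contribute to $\xi_z$ a centred sum of variance at most 1, so $\mathbb E\xi_z^2\le4$. This proves (12) when $\varphi_z\ge e^{-4}$.

Otherwise, $L=\ln(1/\varphi_z)$ lies in $(4,t]$. Choose $a$, depending on $z$, with $L/8<2^a\le L/4$. Then

$$q_a/t\le8/L,\qquad V_z(a)\le\varphi_z\,e^{2^{a+1}}\le e^{-L/2}.$$

Write $\xi_z=\xi'+\xi''$, where

$$\xi'=\frac1{\sqrt{nt}}\sum_i\{g_z(W_i^{(a)})-\mathbb Eg_z(W_1)\},\qquad\xi''=\frac1{\sqrt{nt}}\sum_i\{g_z(W_i^*)-g_z(W_i^{(a)})\}.$$

Grouped by small blocks, $\xi'$ consists of four sums of independent centred terms. Each term is bounded by $2q_a/t\le16/L$, and each sum has variance at most $q_a/t\le8/L$. By the first inequality in (6), for $x\ge3$, each sum exceeds $x$ in absolute value with probability at most $2e^{-Lx/16}$.

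Grouped by large blocks, $\xi''$ consists of two sums of independent centred terms. Each term is bounded by 2, and each sum has variance at most $V_z(a)$, by the Cauchy–Schwarz inequality. By the second inequality in (6), for $x\ge3$, each sum exceeds $x$ in absolute value with probability at most $2V_z(a)^{x/2}\le2e^{-Lx/4}$.

Taking $x=y/6$, we obtain

$$\mathbb P(|\xi_z|>y)\le12\,e^{-Ly/96},\qquad y\ge18 .$$

Since $L>4$, integrating this bound over $y\ge96$ shows that the left side of (12) is at most $Ce^{-L}=C\varphi_z$. □

**Proof of Lemma 3.** Fix $\psi\in\mathcal E_J$. Write $u=\langle g,\psi\rangle$, $\eta=\eta_\psi$ and $d=\langle\Delta,\psi\rangle$, and let $e_\psi$ be the error of the thresholded coefficient. In all cases $|e_\psi|\le|\eta+d|+\tau$.

If $|\eta+d|\le\tau/2$, then $|e_\psi|\le3\tau/2$, and $e_\psi=-u$ when $|u|<\tau/2$. If $|\eta+d|>\tau/2$, then $|e_\psi|\le6\max(|\eta|,|d|)$, and this maximum exceeds $\tau/4$. Hence

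$$|e_\psi|\le3\min(|u|,\tau)+6|\eta|\,\mathbb 1_{\{|\eta|>\tau/4\}}+6|d| .$$

By (3),

$$\sum_{k,\ell}\min(\langle g,\psi_{k,\ell}\rangle^2,\tau^2)\le\int_0^\tau2\lambda\,R\lambda^{2\theta-2}\,d\lambda=\frac R\theta\,\tau^{2\theta}.$$

The constant basis function adds at most $\tau^2$ to this sum. Bessel's inequality and $\|g-P_Jg\|^2\le R2^{-J\theta}$ finish the proof. □

**Proof of Lemma 4.** Let $\omega_i$ collect the variables that determine the bursts starting at time $i$, together with a uniform variable used to draw $\mathbf X_i$. The $\omega_i$ are i.i.d., and $\mathbf X_i$ is a fixed function of $(\omega_i,\omega_{i-1},\dots)$.

*Marginal density.* The smallest type covering a given time is $s$ with probability $\chi_s\prod_{s'<s}(1-\chi_{s'})=w_s$. So a cell $I\in\mathcal C_s$ is used with probability $w_s/M_s=\nu(I)$, with a sign of mean $v_I$. No burst covers that time with probability $\nu(A_0)$. The marginal density is thus $1+g_v$.

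*Conditions (C.0) and (C.1).* Let $G_i$ be the random density from which $\mathbf X_i$ is drawn. Then (C.0) holds with $f^{\mathcal F_{i-1}}(x)=\mathbb E[G_i(x)\mid\mathcal F_{i-1}]$.

For fixed $x$, the variable $G_0(x)$ is bounded and has mean $1+g_v(x)$. The martingale $U_i=\mathbb E[G_0(x)\mid\mathbf X_{-i},\dots,\mathbf X_{-1}]$ is uniformly bounded, so it converges almost surely to some $U$. Moreover, $f^{\mathcal F_{i-1}}(x)=U_i\circ\vartheta^i$, where $\vartheta$ is the shift.

Breiman's ergodic theorem [21] states that $n^{-1}\sum_{i\le n}U_i\circ\vartheta^i\to\mathbb EU$ almost surely whenever $\vartheta$ is ergodic, $U_i\to U$ almost surely and $\mathbb E\sup_i|U_i|<\infty$. This gives the almost sure part of (C.1). The $L^2$ part follows by bounded convergence.

*Mixing.* Fix a lag $u\ge1$, and replace $(\omega_i)_{i\le0}$ by an independent copy. This produces a copy of $(\mathbf X_i)_{i\ge u}$ that is independent of $(\mathbf X_i)_{i\le0}$. The copy differs from the original only if, in one of the two versions, a burst starting at a time $\le0$ covers time $u$.

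If no type has $q_s>u$, it follows that $\beta_{\mathbf X^v}(u)=0$. Otherwise, let $s_0$ be the first such type. By (8) and (9),

$$\beta_{\mathbf X^v}(u)\le2\sum_{s:\,q_s>u}\chi_s\le8w_{s_0}\le b_{q_{s_0}-1}\le b_u .$$

*Smoothness.* For $v\in\mathcal V$, type $s$ contributes at most $64D_s^{1-\theta}$ nonzero coefficients, by (8). Each is at most $\delta D_s^{-1/2}$ and lies at a level $l$ with $2^l\le KD_s$. The $D_s$ are distinct powers of two, so the two expressions in (3) are at most

$$2^{J\theta}\sum_{s:\,KD_s\ge2^J}64\,\delta^2D_s^{-\theta}\le C\delta^2,\qquad\lambda^{2-2\theta}\sum_{s:\,D_s\le\delta^2/\lambda^2}64\,D_s^{1-\theta}\le C\delta^{2-2\theta}.$$

Here $C$ depends only on $\theta$ and $K$, so both are at most $R$ for small $\delta$. Adding a constant to $g_v$ does not affect (3). □

**Proof of Lemma 5.** Write $v^s=(v_I)_{I\in\mathcal C_s}$, and let $|v^s|$ be its number of ones. Among the binary vectors with at most $32\Lambda_s$ ones, let $\widehat v^s$ be one nearest, in Euclidean distance, to

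$$\big(K\sqrt{D_s}\,\langle\widetilde g_{n_s},\psi_I\rangle/\delta\big)_{I\in\mathcal C_s}.$$

Let $d_s$ be the Hamming distance between $\widehat v^s$ and $v^s$. For $v\in\mathcal V$, Bessel's inequality, the triangle inequality and (8) give

$$\|\widetilde g_{n_s}-g_v\|^2\ge\frac{\delta^2d_s}{4K^2D_s}\ge\frac{\delta^2r_s}{256K^2}\cdot\frac{d_s}{\Lambda_s}.\tag{13}$$

Fix the coordinates of the other types, and give $v^s$ i.i.d. Bernoulli$(\varepsilon_s)$ coordinates. By (T), $\mathbb Ed_s\ge M_s\varepsilon_s/4=\Lambda_s/4$.

On the event $|v^s|>32\Lambda_s$, we have $d_s\le2|v^s|\le|v^s|^2/(16\Lambda_s)$. Since $\mathbb E|v^s|^2\le\Lambda_s^2+\Lambda_s\le2\Lambda_s^2$, this event contributes at most $\Lambda_s/8$ to $\mathbb Ed_s$. Therefore

$$\mathbb E\big[d_s\,\big|\,|v^s|\le32\Lambda_s\big]\ge\Lambda_s/8 .$$

Now take the product over $s$ of these conditioned priors. It is carried by $\mathcal V$. Under it, each function $v\mapsto\mathbb E_vd_s/\Lambda_s$ takes values in $[0,64]$ and has mean at least $1/8$.

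For one type, (13) gives the claim. For infinitely many types, the reverse Fatou lemma shows that $\limsup_s\mathbb E_vd_s/\Lambda_s$ has mean at least $1/8$, and (13) again gives the claim. □

### 7.2. Proof of Theorem 2

Let $\overline{\mathbf m}$ be defined like $\overline Y$, with $\mathbf m(\mathbf X_i)$ in place of $Y_i$.

**Lemma 6.** *Under (W.3), (R.1) and (R.2), for every integer $q\ge1$,*

$$\mathbb E\|\overline{\mathbf m}-\mathbf m\|^2\le C\{(q/n)^\theta+b_q\}.$$

#### 7.2.1. The Upper Bound

Given the design, $\eta_\psi=\langle\overline Y-\overline{\mathbf m},\psi\rangle$ is a centred Gaussian variable with variance

$$\sum_{I\in\widehat\Pi}\frac1{N_I}\Big(\int_I\psi\,d\nu\Big)^2\le\sum_{I\in\widehat\Pi}\frac{\nu(I)}{N_I}\int_I\psi^2\,d\nu\le\frac1{c_0n}.$$

By (5), $\mathbb P(|\eta_\psi|>\tau/4)\le2n^{-2}$. The Cauchy–Schwarz inequality then gives $\mathbb E[\eta_\psi^2\,\mathbb 1_{\{|\eta_\psi|>\tau/4\}}]\le Cn^{-2}$, and there are at most $n$ such coefficients. Lemma 3 with $\Delta=\overline{\mathbf m}-\mathbf m$, followed by Lemma 6, yields the bound $C\rho'_n(b)$. □

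#### 7.2.2. The Lower Bounds

Take as design the process $\mathbf X^0$, in which all signs are fair. By Lemma 4 it is regular and has density 1. Take $\mathbf m=g_v$.

Let $q_*\le n$ be the smallest positive integer with $b_{q_*}\le(q_*/n)^\theta$, and put $r=(\max(q_*,\ln n)/n)^\theta$. Then $\rho'_n(b)\le3r$, and $r\to0$ if $b_q\to0$. For each $n$, we give an admissible triple with this value of $r$ and check (T).

*Case $q_*>\ln n$.* Then $q_*\ge2$, and minimality gives $b_{q_*-1}>((q_*-1)/n)^\theta\ge r/2$. So $(q_*,q_*,0)$ is admissible, with $\varepsilon=1/2$.

By (10), $B_I=0$ with probability at least $3/4$. In that event no design point lies in $I$, and the data carry no information about $v_I$. The error probability is at least $3/8$.

*Case $q_*\le\ln n$.* Take the triple $(\ln n,1,j)$ with $j=\lceil\frac12\log_2(1/r)\rceil$. It is admissible because $r2^j\le2\sqrt r$. Also $j\ln2\ge(\theta/4)\ln n$, because $\ln n\le\sqrt n$.

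Given the design, let $Q_0$ and $Q_1$ be the laws of the responses for $v_I=0$ and $v_I=1$. Under $Q_1$, the logarithm of $dQ_1/dQ_0$ is $N(d^2/2,d^2)$, where $d^2=\delta^2\sum_ih_I(\mathbf X_i)^2$. We have

$$\mathbb Ed^2\le\delta^2n/D\le(\theta/32)\ln n .$$

So $d^2\le j\ln2$ with probability at least $1/2$. For such designs, $Q_1(dQ_1/dQ_0\le2^j)\ge1/2$. On the set where $dQ_1/dQ_0\le2^j$, we have $\varepsilon\,dQ_1\le\frac12dQ_0\le(1-\varepsilon)\,dQ_0$. The conditional error probability is therefore at least $\varepsilon/2$, and the unconditional one is at least $\varepsilon/4$.

Both checks remain valid when other types are present. Lemma 5 with one type gives the lower bound in (i). With sample sizes $n_s\in\mathcal N$ satisfying (9), it gives (ii). □

#### 7.2.3. Proof of Lemma 6

Since $|\overline{\mathbf m}-\mathbf m|\le2C_{\mathbf m}$, we may assume that $q\le n/8$. By (W.3) and (3),

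$$\|\mathbf m-E_k\mathbf m\|\le\sum_{l<k}\big(K2^{l-k}R2^{-l\theta}\big)^{1/2}+\big(R2^{-k\theta}\big)^{1/2}\le C2^{-k\theta/2}.\tag{14}$$

Let $\mathbf X^*$ be a $q$-coupling, with cell counts $N_I^*$. Let $Z$ be the number of indices with $\mathbf X_i\ne\mathbf X_i^*$, so that $\mathbb EZ\le nb_q$.

For $I\in\Pi_k$ with $k<J$, let $F_I$ be the event that some child $I'$ of $I$ has $N_{I'}^*<2c_0n\nu(I')$. For $k=J$, let $F_I$ be the sure event. We claim that, for every $i$,

$$\mathbb P(F_I\mid\mathbf X_i^*)\le\alpha_k:=\min\Big(1,\frac{64q2^k}{c_fn}\Big).\tag{15}$$

For $k=J$ we have $\alpha_J=1$, so there is nothing to prove. For $k<J$, fix a child $I'$. Count the visits of $\mathbf X^*$ to $I'$ only in the blocks that have the same parity as the block of $i$, leaving out that block itself. These blocks contain at least $(n-3q)/2\ge n/4$ indices.

This count is independent of $\mathbf X_i^*$. Its mean $\mu$ is at least $4c_0n\nu(I')$, and its variance is at most $q\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4q/\mu$. Summing over the two children proves (15).

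Suppose that $I\in\widehat\Pi$ and that $F_I$ fails. Then $I$ has level below $J$ and was not split. So some child $I'$ has $N_{I'}<c_0n\nu(I')$, while $N_{I'}^*\ge2c_0n\nu(I')$. At least $c_0n\nu(I)/2$ indices thus satisfy $\mathbf X_i^*\in I$ and $\mathbf X_i\ne\mathbf X_i^*$. These cells are disjoint, so their total measure is at most $2Z/(c_0n)$. They contribute at most $CZ/n$ to $\|\overline{\mathbf m}-\mathbf m\|^2$.

For the other cells of $\widehat\Pi$, let $\mathbf m_I$ be the $\nu$-average of $\mathbf m$ on $I$, and put $u_I=(\mathbf m-\mathbf m_I)^2\mathbb 1_I$. Jensen's inequality and $N_I\ge c_0n\nu(I)$ give

$$\int_I(\overline{\mathbf m}-\mathbf m)^2\,d\nu\le\int u_I\,d\nu+\frac1{c_0n}\sum_{i=1}^nu_I(\mathbf X_i).$$

The cells are disjoint, so replacing each $\mathbf X_i$ by $\mathbf X_i^*$ changes the total by at most $CZ/n$. Extending the sum to all cells, we obtain

$$\|\overline{\mathbf m}-\mathbf m\|^2\le\frac{CZ}n+\sum_{k=0}^J\sum_{I\in\Pi_k}\mathbb 1_{F_I}\Big(\int u_I\,d\nu+\frac1{c_0n}\sum_{i=1}^nu_I(\mathbf X_i^*)\Big).$$

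Take expectations and use (15), $f\le C_f$ and (14). This gives

$$\mathbb E\|\overline{\mathbf m}-\mathbf m\|^2\le Cb_q+C\sum_{k\ge0}\alpha_k2^{-k\theta}\le Cb_q+C(q/n)^\theta .\qquad\square$$

### 7.3. Proof of the Corollaries

**Proof of Corollary 1.** In the first row, $\Phi_b(t)=e^{-t/q_0}$. Taking $t=q_0\ln(en/q_0)$ gives the upper estimate of $\rho_n(b)$. For the lower estimate, use the first term of (1) when $t\ge(\theta/2)q_0\ln(en/q_0)$, and the second term otherwise.

For $b_q=e^{-aq^\gamma}$ and $t\ge1$,

$$-\ln\Phi_b(t)=\inf_{q\ge1}\{a(q-1)^\gamma+t/q\}\asymp t^{\gamma/(1+\gamma)}.$$

Hence $t_*\asymp(\ln n)^{1+1/\gamma}$ in (11). For $b_q=(1+q)^{-a}$, we have $\Phi_b(t)\asymp t^{-a}$ for $t\ge1$, and so $t_*\asymp n^{\theta/(a+\theta)}$.

For these three families, the order of the infimum in (2) is attained at $q=q_0$, $q\asymp(\ln n)^{1/\gamma}$ and $q\asymp n^{\theta/(a+\theta)}$, respectively. □

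**Proof of Corollary 2.** If $\rho_n(b)=O(a_n)$, then $(a_n)$ is attainable on $\mathcal D(b)$ by Theorem 1(ii). Otherwise, Theorem 1(iii), applied to a set $\mathcal N$ along which $\rho_n(b)/a_n\to\infty$, shows that it is not attainable, even on the regular processes. By Theorem 2, the same holds for $\mathcal R(b)$ with $\rho'_n(b)$.

(i) If $b_{q_0}=0$, the first row of Corollary 1 applies. Suppose that all $b_q$ are positive. For each fixed $q$, (11) gives $b_{q-1}e^{-t_*/q}\le(t_*/n)^\theta$, and hence $\liminf_nt_*/\ln n\ge q\theta$. Since $q$ is arbitrary, $\rho_n(b)/(\ln n/n)^\theta\to\infty$.

(ii) If $b_q=O(e^{-aq})$, take $q=\lceil a^{-1}\ln n\rceil$ in (2). Conversely, suppose that $\rho'_n(b)=O((\ln n/n)^\theta)$. Then $b_{\lceil A\ln n\rceil}=O(n^{-\theta/2})$ for some constant $A$. Since $b$ is nonincreasing, it decays geometrically.

(iii) Both $\rho_n(b)$ and $\rho'_n(b)$ are at least $b_n/e$. It suffices to take $b_q=\min(1,\sup_{n\ge q}\sqrt{a_n})$ for $q\ge1$. □

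**Proof of Corollary 3.** For the upper bound, use (4) with $f_n(x)=n^{-1}\sum_iT_iK_J(x,\mathbf X_i)$ and $H=97K$. This linear estimator has mean $P_Jp$. Couple the pairs $W_i=(\mathbf X_i,T_i)$, and multiply both families of test functions in Section 7.1.1 by the label. Since the label and $p$ lie in $[0,1]$, every estimate there holds with $A=K$ and with $p$ in place of $f$.

For the lower bound, keep the bursts of Section 7.1.2 and change what they produce. A burst with cell $I$ and sign $\sigma$ now gives $\mathbf X_i\sim\nu(\cdot\mid I)$, and $T_i=1$ with probability $(1+\delta\sigma h_I(\mathbf X_i))/2$. At uncovered times, $\mathbf X_i\sim\nu(\cdot\mid A_0)$ and $T_i$ is fair.

Then $\mathbf X_i\sim\nu$, and $p=(1+g_v)/2$ belongs to $\Theta$ for $v\in\mathcal V$. The mixing bound of Lemma 4 and the proof of (T) use only the structure of the bursts, so they are unchanged. Lemma 5, applied to $2\widetilde p_n-1$, gives the result. □
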